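# Privacy risk for diffusions with data-dependent noise: a relative entropy bound with sharp dependence on the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise in stochastic gradient descent depends on the parameters and on the data. Its privacy analysis therefore needs the relative entropy between the laws of two stochastic differential equations with different diffusion coefficients. The bound of Borovykh, Kantas, Parpas and Pavliotis for this quantity involves the score of an unknown density and derivatives of the covariances, and it can be infinite or grow with time.

For time-homogeneous equations we prove a bound with neither ingredient. Suppose that the drifts differ by at most $\beta$, the diffusion coefficients differ by at most $\gamma$ in Frobenius norm, and the reference equation is elliptic and contracts at rate $\kappa$. Then, from a common initial law, the relative entropy is at all times at most an absolute constant times $\beta^2/\kappa+\gamma^2\log(dM(1+1/\kappa))$. Here $d$ is the dimension and $M$ bounds the size and smoothness of the reference coefficients. If $\gamma$ is below an absolute constant, the bound is independent of the regularity of the other equation. If both equations are smooth, $\gamma$ is unrestricted. We show that the factor $\log(dM)$ is optimal, and deduce time-uniform privacy guarantees.

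## 1 Introduction

A trained model can reveal whether a given record was in its training set. Both the success of such an attack and the differential privacy (DP) of the training procedure can be controlled by the relative entropy between the output laws on neighbouring datasets.

### 1.1 Motivation

We model the two training runs by the stochastic differential equations (SDEs)

$$dx_t=b(x_t)dt+\sigma(x_t)dW_t,\qquad dx'_t=b'(x'_t)dt+\sigma'(x'_t)dW'_t \tag{1}$$

on $\mathbb R^d$, with laws $p_t,p'_t$ and covariances $\Sigma=\sigma\sigma^T$, $\Sigma'=\sigma'\sigma'^T$. For stochastic gradient descent (SGD), changing one record changes the covariance. The path laws are then typically singular, so the time marginals must be compared directly. Building on Bogachev et al. (2016), Borovykh et al. (2023, Theorem 2.2) show that

$$\frac{d}{dt}KL(p_t\|p'_t)\le\frac12\int|\Sigma^{-1/2}\Phi|^2p_t,\qquad \Phi=b-b'+\frac{\nabla\cdot((\Sigma'-\Sigma)p'_t)}{2p'_t}. \tag{2}$$

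(We have included in $\Phi$ the factor $\frac12$ from the Fokker–Planck operator.) When $\Sigma\ne\Sigma'$, the right side contains $\nabla\log p'_t$ and $\nabla\cdot(\Sigma-\Sigma')$. Those authors identify these terms as the obstacle to a time-uniform bound for anisotropic noise.

### 1.2 Contribution

Theorem 2.2 bounds $KL(p_t\|p'_t)$ by the uniform norms of $b-b'$ and $\sigma-\sigma'$. Both covariances may depend on the state, and the bound is uniform in time when the reference contracts. The dimension and the smoothness constant $M$ appear only inside one logarithm. Proposition 2 shows that this logarithm is necessary, even when the reference is Brownian motion. Section 3 applies the result to SGD dynamics.

**Related work:** The closest result is Theorem 3.1 of Ren & Wang (2023), which removes the score from (2). It allows time-dependent coefficients and asks that both covariances be Lipschitz. However, it keeps a term $\int\|\nabla\cdot(\Sigma-\Sigma')\|_\infty^2ds$, and its constant depends in an unspecified way on the dimension, the horizon and the Lipschitz bounds. Huang et al. (2023) and Qian et al. (2023) treat singular and degenerate equations on finite horizons. Nickl (2022) bounds a relative entropy without differentiating the difference of the diffusivities, for smooth divergence-form diffusions on a fixed bounded domain. Birrell (2026) obtains time-uniform bounds in the same norms as ours, but for time averages and the 1-Wasserstein distance. For a common isotropic noise, time-uniform privacy goes back to Chourasia et al. (2021).

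The proof draws on several known ideas.

- Coupling by change of measure is due to Arnaudon et al. (2006), and to Wang (2011) for multiplicative noise.
- Our reduction from long to short times is a continuous-time form of the shifted chain rule argument of Altschuler & Chewi (2024). Their general framework takes a short-time "cross-regularity" estimate as a hypothesis. Proving such an estimate for (1), in Proposition 1, is our main new step.
- That step uses the gradient estimate of Li & Yau (1986) and the Cordes–Miranda–Talenti method (Talenti, 1965). For recent uses of the latter, see Sprekeler (2026) and Long & Zhao (2026).
- Our lower bound is inspired by the singular transition laws that Fabes & Kenig (1981) built from time-dependent coefficients.

**Notation and conventions:** The Euclidean and Frobenius norms are written $|\cdot|$. We put $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\kappa_\pm=\max(\pm\kappa,0)$. The letters $C,c$ denote positive absolute constants, and $\mathcal W_2$ is the quadratic Wasserstein distance.

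The generators of (1) are $\mathcal L,\mathcal L'$, their adjoints are $\mathcal A,\mathcal A'$, and $\mu P_t,\mu P'_t$ are the evolutions of a measure $\mu$. For $w>0$ let $\|\mu\|_w^2=\int|\mu|^2/w$. Thus $\chi^2(p\|p')=\|p-p'\|_{p'}^2$, and $KL\le\log(1+\chi^2)$.

We use the weak lower semicontinuity of $KL$ and the inequality

$$\int f\,p\le KL(p\|p')+\log\int e^fp'. \tag{3}$$

If $u$ is adapted and

$$dy_s=(b'(y_s)+u_s)ds+\sigma'(y_s)dW_s,\qquad y_0\sim p'_0, \tag{4}$$

then Girsanov's theorem, after localisation, gives

$$KL(\mathrm{Law}(y_t)\|p'_t)\le\tfrac12\,\mathbb E\int_0^t|\sigma'(y_s)^{-1}u_s|^2ds. \tag{5}$$

## 2 An explicit relative entropy bound for two SDEs

We call the primed equation the reference.

**Assumption 1.** We have $\Sigma'\succeq I$, and for some $\kappa\in\mathbb R$ and all $x,y$,

$$(b'(x)-b'(y))\cdot(x-y)+|\sigma'(x)-\sigma'(y)|^2\le-\kappa|x-y|^2.$$

The drift $b'$ is Lipschitz and $\sigma'$ is $C^2$. A number $M\ge2$ bounds $\mathbb E|x_0|^2$ and the absolute value of every entry of $b'(0),\nabla b',\sigma',\nabla\sigma',\nabla^2\sigma'$.

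**Assumption 2.** The coefficients $b,\sigma$ are locally Lipschitz, and

$$\beta=\sup_x|b(x)-b'(x)|,\qquad\gamma=\sup_x|\sigma(x)-\sigma'(x)|$$

are finite. At least one of the following holds:

- (a) $\gamma\le\gamma_0$, where $\gamma_0\in(0,10^{-2}]$ is an absolute constant fixed in Appendix A.2;
- (b) $\Sigma\succeq I/M$, and $M$ also bounds the entries of $\nabla b$, $\nabla^2b$ and $\nabla^j\sigma$ for $0\le j\le3$.

Put $\Lambda=dM$ and $R=10\Lambda$. Then $|\sigma'|\le\Lambda$ and $|\sigma|,\gamma\le2\Lambda$.

For $\tau\le10^{-6}\Lambda^{-6}$ and $y\in\mathbb R^d$, the process $\tau^{-1/2}(x_{\tau s}-y)$ has coefficients $\sqrt\tau\,b(y+\sqrt\tau\,\cdot)$ and $\sigma(y+\sqrt\tau\,\cdot)$. Rescaling both equations in this way replaces $\beta$ by $\sqrt\tau\beta$ and leaves $\gamma$ unchanged. It leads to the following *short-time setting*:

- the coefficients satisfy Assumptions 1 and 2, except that $b'(0)$ is arbitrary;
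- $b'$ and $\sigma'$ have Lipschitz constant at most $10^{-3}/\Lambda$;
- $x_0=z$ is an arbitrary point and $x'_0=0$.

The first lemma steers the reference towards a given Itô process. A barrier keeps the two close enough for their noise coefficients to be nearly equal.

**Lemma 2.1.** *In the short-time setting, let $S\in[\frac12,1]$ and*

$$d\xi_s=(b'(\xi_s)+e_s)ds+(\sigma'(\xi_s)+\Delta_s)dW_s,\qquad\xi_0=z,$$

*where $e,\Delta$ are adapted, $\mathbb E\int_0^S|e_s|^2ds<\infty$ and $|\sigma'(\xi)+\Delta|\le3\Lambda$. Put $I_r=|z|^2+\mathbb E\int_0^r|\Delta_s|^2(S-s)^{-1}ds$.*

*(i) There is a solution of (4) such that, for $\frac14\le r<S$, we have $|\xi_r-y_r|<R$ and*

$$\mathbb E\int_0^r|u_s-e_s|^2ds+\frac{\mathbb E|\xi_r-y_r|^2}{S-r}\le CI_r.$$

*(ii) If $|z|\le R$, then*

$$KL(\mathrm{Law}(\xi_S)\|p'_S)\le0.55\,\mathbb E\int_0^S|\sigma'(\xi_s)^{-1}e_s|^2ds+CI_S.$$

*Proof.* Let $\phi(s)=(1-4s)_+$, $\eta(s)=(S-s)^{-1}\ge1$ and $\Psi(x)=-R^2\log(1-|x|^2/R^2)$. Differentiation gives, for $|x|<R$,

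$$|x|^2\le\Psi\le\tfrac14|\nabla\Psi|^2,\qquad\nabla^2\Psi\preceq2(1+R^{-2}|\nabla\Psi|^2)I.$$

Until $|Z|$ reaches $R$, solve

$$dZ=-\eta\nabla\Psi(Z)ds+\Gamma dW,\quad Z_0=0,\qquad\Gamma=\sigma'(\xi)+\Delta-\sigma'(y),\quad y=\xi-\phi z-Z.$$

Then $y$ solves (4) with

$$u-e=b'(\xi)-b'(y)-\dot\phi z+\eta\nabla\Psi(Z),\qquad|u-e|\le5|z|+2\eta|\nabla\Psi(Z)|.$$

We have both $|\Gamma|\le0.4R$ and $|\Gamma|^2\le0.01|\nabla\Psi|^2+\phi^2|z|^2+3|\Delta|^2$. Since $\dot\eta=\eta^2$, the drift of $\eta\Psi(Z)$ is at most

$$\left(\tfrac14-1+0.16+0.01\right)\eta^2|\nabla\Psi|^2+\eta\left(\phi^2|z|^2+3|\Delta|^2\right).$$

Stopping at $|Z|=R-1/j$ and letting $j\to\infty$ shows that $|Z|<R$ on $[0,S)$ and that

$$\eta(r)\,\mathbb E\Psi(Z_r)+\tfrac12\,\mathbb E\int_0^r\eta^2|\nabla\Psi(Z)|^2ds\le3I_r.$$

This proves (i).

For (ii), assume $I_S<\infty$. Now $|\xi-y|\le2R$ throughout, so $\sigma'(y)^{-1}\sigma'(\xi)$ has operator norm at most $1.02$. Hence

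$$|\sigma'(y)^{-1}u|\le1.02\,|\sigma'(\xi)^{-1}e|+|u-e|.$$

Apply (5), Young's inequality and (i). Then let $r\uparrow S$, noting that $y_r\to\xi_S$ in probability. ∎

The lemma does not apply usefully to $x_t$ itself, because $I_S$ diverges when the noise mismatch lasts until time $S$. The next result shows that time-homogeneity cuts off this divergence at a polynomial scale.

**Proposition 1.** *In the short-time setting, let $|z|\le R$ and $N=R+|b'(0)|+\beta$. Then*

$$KL(p_1\|p'_1)\le C\left(|z|^2+\beta^2+\gamma^2\log N\right).$$

*Under Assumption 2(a), the same bound holds for $\log(1+\chi^2(p_1\|p'_1))$.*

We prove this in Appendix A.2, and use it now for the main theorem.

**Theorem 2.2.** *Let Assumptions 1 and 2 hold. For $t>0$ put $T=\min(t,1/\kappa_+)$. Then*

$$KL(p_t\|p'_t)\le C\left[\beta^2T+\gamma^2\Big(\log\big(dM(1+T)\big)+\kappa_-t\Big)+\Big(\frac1T+\kappa_-\Big)e^{-\kappa_+t}\,\mathcal W_2^2(p_0,p'_0)\right].$$

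*Proof.* Call the bracket $\mathcal B$. Set

$$\tau=\min(T/2,\,10^{-6}\Lambda^{-6}),\qquad t_0=t-T,\quad t_1=t-\tfrac32\tau,\quad t_2=t-\tau.$$

Couple $x_0$ and $y_0$ optimally, drive (4) with the Brownian motion of $x$, and put $Z=x-y$. We choose $u$ on three consecutive intervals.

*On $[0,t_0]$* take $u=0$. This interval is nontrivial only if $\kappa>0$ and $T=1/\kappa$. In that case Itô's formula gives

$$\tfrac d{ds}\mathbb E|Z|^2\le-\kappa\,\mathbb E|Z|^2+\beta^2/\kappa+2\gamma^2.$$

In every case, since $\kappa_+T\le1$, we get $(T^{-1}+2\kappa_-)\mathbb E|Z_{t_0}|^2\le C\mathcal B$.

*On $[t_0,t_1]$* take $u=(b-b')(x)+\eta Z$, where $\eta(s)=(t-s)^{-1}+2\kappa_-$. Then

$$\tfrac d{ds}\mathbb E|Z|^2\le-2(\kappa+\eta)\mathbb E|Z|^2+2\gamma^2.$$

Because $\dot\eta+2\kappa_-\eta\le\eta^2$, it follows that

$$\tfrac d{ds}\left(\eta\,\mathbb E|Z|^2\right)+\eta^2\,\mathbb E|Z|^2\le2\gamma^2\eta.$$

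Also $\int_{t_0}^{t_1}\eta\le\log(T/\tau)+2\kappa_-t$. Therefore $\tau^{-1}\mathbb E|Z_{t_1}|^2+\mathbb E\int_0^{t_1}|u|^2\le C\mathcal B$.

*On $[t_1,t_2]$* condition on the past and rescale about $y_{t_1}$. Use the control of Lemma 2.1(i), with $\xi$ the rescaled $x$, $S=1$ and $r=\frac12$. The energy $\int|u|^2$ is invariant under the rescaling, so

$$|Z_{t_2}|\le R\sqrt\tau,\qquad\tau^{-1}\mathbb E|Z_{t_2}|^2+\mathbb E\int_0^{t_2}|u|^2ds\le C\mathcal B. \tag{6}$$

Now compare the joint law of $(y_{t_2},x_t)$ with that of $(x'_{t_2},x'_t)$. Data processing, the chain rule and convexity give

$$KL(p_t\|p'_t)\le KL(\mathrm{Law}(y_{t_2})\|p'_{t_2})+\mathbb E\,KL(\delta_{x_{t_2}}P_\tau\|\delta_{y_{t_2}}P'_\tau).$$

By (5), (6) and Proposition 1, this is at most $C\mathcal B+C\gamma^2\,\mathbb E\log N$, where

$$N=R+\sqrt\tau\,|b'(y_{t_2})|+\sqrt\tau\beta\le C\Lambda(1+|x_{t_2}|)+\beta\sqrt T.$$

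It remains to bound $\mathbb E\log N$. By Itô's formula,

$$\tfrac d{ds}\mathbb E|x_s|^2\le(T^{-1}-2\kappa)\mathbb E|x_s|^2+(\Lambda+\beta)^2T+4\Lambda^2.$$

Whether $T=t$ or $T=1/\kappa$, this gives

$$\mathbb E|x_{t_2}|^2\le e^{1+2\kappa_-t}\left(M+(\Lambda+\beta)^2T^2+4\Lambda^2T\right).$$

Jensen's inequality then yields

$$\mathbb E\log N\le C\left[\log(\Lambda(1+T))+\kappa_-t+\log(1+\beta^2T)\right].$$

Finally, $\gamma^2\log(1+\beta^2T)\le\gamma^2\log(1+\gamma^2)+\beta^2T$ and $\gamma\le2\Lambda$. Thus $\gamma^2\,\mathbb E\log N\le C\mathcal B$. ∎

**Corollary 2.3.** *If in addition $\kappa>0$ and $p_0=p'_0$, then*

$$\sup_{t>0}KL(p_t\|p'_t)\le C\left[\frac{\beta^2}\kappa+\gamma^2\log\big(dM(1+1/\kappa)\big)\right].$$

**Remark 2.4.** In case (a) no Lipschitz constant or modulus of continuity of $b,\sigma$ enters. The bound therefore passes to weak limits of such diffusions, however rough the limiting coefficients. On the other hand, we use uniform norms and a bounded, uniformly elliptic reference noise. Inequality (2) uses averages and has an explicit constant, so it can still be preferable when $\Sigma=\Sigma'$.

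### 2.1 Comparison and optimality for Gaussian reference dynamics

Take $b=b'=-\kappa x$ with $\kappa>0$, $\sigma'=I$ and $\sigma=\mathrm{diag}(1+\gamma,1,\dots,1)$ with $0<\gamma\le1$. If both processes start at $0$, the right side of (2) is of order $\gamma^2/t$ near $t=0$, and its integral is infinite. If both start from the invariant law of the reference, the integral is at least $c\gamma^2\kappa t$. Corollary 2.3 gives a finite, time-uniform bound in both cases.

The drift term in Theorem 2.2 has the correct order. For $b'=-\kappa x$, $b-b'$ constant, $\sigma=\sigma'=I$ and a common starting point, the relative entropy equals $(\beta^2/\kappa)\tanh(\kappa t/2)\ge c\beta^2T$. The logarithm is also correct.

**Proposition 2.** *Let $d\ge2$, $M\ge2$ and $0<\gamma\le\gamma_0$. There are a constant drift $b=b'$ with entries bounded by $M$, and a smooth $\sigma$ with $\sup|\sigma-I|\le\gamma$, such that for $\sigma'=I$ and $x_0=x'_0=0$,*

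$$KL(p_1\|p'_1)\ge c\,\gamma^2\log(dM).$$

*If $d\ge M$, one can take $b=b'=0$.*

The construction is in Appendix A.3. In particular, among driftless time-homogeneous diffusions from the origin with $\sup|\sigma-I|\le\gamma\le\gamma_0$, the worst-case value of $KL(p_1\|\mathcal N(0,I))$ has exact order $\gamma^2\log d$.

## 3 Consequences for privacy risk

For a dataset $D=\{d_1,\dots,d_n\}$ consider the SGD diffusion with

$$b(x)=-\nabla f_0(x)-\frac1n\sum_i\nabla f(x,d_i),\qquad\Sigma(x)=\Sigma_0+\alpha\,\mathrm{Cov}_i\big(\nabla f(x,d_i)\big).$$

Here $f_0$ is a regulariser, $\Sigma_0\succ0$ is the covariance of the injected noise, and $\mathrm{Cov}_i$ is the empirical covariance. The factor $\alpha$ is the ratio of step size to batch size. Neighbouring datasets differ by the replacement of one record.

**Corollary 3.1.** *Suppose that $|\Sigma_0^{-1/2}\nabla f|\le G$, that $n\ge3\alpha G^2/\gamma_0$, and that the initial law does not depend on the data. In the coordinates $\Sigma_0^{-1/2}x$, take the symmetric square root as diffusion coefficient, and suppose that Assumption 1 holds for all datasets with common $M$ and $\kappa>0$. Then, for neighbouring datasets and all $t$,*

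$$KL(p_t\|p'_t)\le\mathcal K:=\frac C{n^2}\left[\frac{G^2}\kappa+\alpha^2G^4\log\big(dM(1+1/\kappa)\big)\right].$$

*Proof.* In these coordinates $\beta\le2G/n$ and $|\Sigma-\Sigma'|\le6\alpha G^2/n$. Take the inner product of $\Sigma-\Sigma'=\sigma(\sigma-\sigma')+(\sigma-\sigma')\sigma'$ with $\sigma-\sigma'$. Since $\sigma,\sigma'\succeq I$, this gives $\gamma\le3\alpha G^2/n\le\gamma_0$. Now apply Corollary 2.3. ∎

### 3.1 Membership attacks

The advantage of an attacker who sees $x_t$ is at most the total variation distance between $p_t$ and $p'_t$. By Pinsker's inequality it is at most $\sqrt{\mathcal K/2}$, for any training time.

### 3.2 $(\epsilon,\delta)$-differential privacy

The function $r\log r-r+1$ is nonnegative and convex, with slope $\epsilon$ at $r=e^\epsilon$. It therefore dominates $\epsilon(r-e^\epsilon)_+$, and so

$$\int(p_t-e^\epsilon p'_t)_+\le\mathcal K/\epsilon.$$

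Hence releasing $x_t$ is $(\epsilon,\mathcal K/\epsilon)$-DP for every $\epsilon>0$. This needs neither a log-Sobolev inequality nor a Lipschitz privacy loss.

## 4 Discussion of what drives the bound

**Anisotropy and batch size.** Apart from its role in $\kappa$ and $M$, the injected noise enters through $G$. It is thus most useful in directions where individual gradients are large. The data dependence of the minibatch noise adds a term of order $\alpha^2G^4n^{-2}$ times a logarithm.

**Time-homogeneity.** The construction in Appendix A.3 shows that Theorem 2.2(a), that is, the theorem under Assumption 2(a), fails if $\sigma$ may depend on time, already for $d=1$. In a time-homogeneous equation, spare coordinates or a large drift can imitate a clock, but only to an accuracy polynomial in $1/(dM)$. This is the source of the logarithm in the example.

## 5 Conclusion

For time-homogeneous diffusions, a mismatch of size $\gamma$ in the noise costs order $\gamma^2\log d$ in relative entropy, and the logarithm cannot be removed. We have not optimised the absolute constants. We also leave open the case where $\gamma$ is large and $\sigma$ is rough.

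## A Proofs and auxiliary results

Sections A.1 and A.2 take place in the setting of Proposition 1. We write $\Pi$ for a power $N^k$ whose exponent is absolute and may change between occurrences.

We may assume that all coefficients are smooth with bounded derivatives. Indeed, mollify all four with one kernel, and multiply both diffusion coefficients by $1+o(1)$ to restore $\Sigma'\succeq I$. The assumed bounds change by factors $1+o(1)$, for which our numerical constants leave room. The laws converge weakly, and both $KL$ and $\chi^2$ are lower semicontinuous.

For $s>0$, the densities $p_s,p'_s$ are then positive and of Schwartz class, locally uniformly in $s$ (Nualart, 2006, Sections 2.1 and 2.3). We use this only qualitatively.

### A.1 Auxiliary results

The first lemma treats a process that follows the reference during its last $r$ units of time. It combines Föllmer's drift (see Lehec, 2013) with the variational description of Rényi divergence (Atar et al., 2015).

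**Lemma A.1.** *Let $\gamma\le10^{-2}$, $S\in[\frac12,1]$, $0<r\le\frac14$ and $N|s-S|\le c$. Put*

$$J_r=|z|^2+\beta^2+(\gamma^2+N^2|s-S|^2)\log(1/r).$$

*Then every $g\ge0$ satisfies $\int g\,(p_{s-r}P'_r)\le e^{CJ_r}\|g\|_{L^{4/3}(p'_S)}$.*

*Proof.* Let $\rho=(s-r)/(S-r)$, so that $|\rho-1|\le4|s-S|$. Let $\xi$ start at $z$ and have coefficients $(\rho b,\sqrt\rho\,\sigma)$ on $[0,S-r]$ and $(b',\sigma')$ afterwards. Then $\xi_S\sim p_{s-r}P'_r$.

For bounded $f$, let $d\mathbb Q\propto e^{f(\xi_S)}d\mathbb P$. By martingale representation and Girsanov's theorem, there is an adapted $v$ such that $W-\int v$ is a $\mathbb Q$-Brownian motion and

$$\log\mathbb Ee^{f(\xi_S)}=\mathbb E_{\mathbb Q}f(\xi_S)-\tfrac12\mathcal E,\qquad\mathcal E=\mathbb E_{\mathbb Q}\int_0^S|v|^2<\infty.$$

Under $\mathbb Q$, the process $\xi$ has the form required in Lemma 2.1, with

$$|\sigma'(\xi)^{-1}e|\le1.02|v|+2\beta+4|s-S||b'(\xi)|,\qquad|\Delta|\le(2\gamma+4N|s-S|)\mathbf 1_{[0,S-r]}.$$

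Grönwall's inequality gives $\mathbb E_{\mathbb Q}|b'(\xi)|^2\le CN^2(1+\mathcal E)$ on $[0,S]$. For $c$ small, Lemma 2.1(ii) therefore yields

$$KL(\mathrm{Law}_{\mathbb Q}(\xi_S)\|p'_S)\le\tfrac23\mathcal E+CJ_r.$$

Apply (3) to $4f/3$. The terms in $\mathcal E$ cancel, leaving

$$\log\mathbb Ee^{f(\xi_S)}\le\tfrac34\log\int e^{4f/3}p'_S+CJ_r.$$

A general $g\ge0$ follows by approximation. ∎

Next we need a Li–Yau estimate whose constants are polynomial.

**Lemma A.2.** *Let $q>0$ be a smooth solution of $\partial_sq=a:\nabla^2q+a_1\cdot\nabla q+a_0q$ on $[1-H,1+H]\times\mathbb R^d$, with smooth time-independent coefficients and $a\succ0$. Suppose that $\Pi$ bounds $H^{-1}$ and the norms of $a,a^{-1},\nabla a,\nabla^2a,a_1(0),\nabla a_1,a_0,\nabla a_0$. Then $\ell=\log q$ satisfies*

$$\nabla\ell\cdot a\nabla\ell-2\partial_s\ell\le\Pi\langle x\rangle^2\qquad\text{for }s\ge1-H/2.$$

*Proof.* Put $G=\nabla\ell\cdot a\nabla\ell$, $F=G-2\partial_s\ell$ and

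$$\mathcal T=\partial_s-a:\nabla^2-(2a\nabla\ell+a_1)\cdot\nabla.$$

Differentiating the equation $\partial_s\ell=a:\nabla^2\ell+G+a_1\cdot\nabla\ell+a_0$ gives $\mathcal T\partial_s\ell=0$ and

$$\mathcal T\partial_k\ell=\partial_ka:\nabla^2\ell+\nabla\ell\cdot(\partial_ka)\nabla\ell+\partial_ka_1\cdot\nabla\ell+\partial_ka_0.$$

In $\mathcal TG$, the terms cubic in $\nabla\ell$ are $\pm2\sum_k(a\nabla\ell)_k\,\nabla\ell\cdot(\partial_ka)\nabla\ell$, and they cancel. So for $\varrho\ge1$ and $|x|\le2\varrho$,

$$\mathcal TF=\mathcal TG\le-2\,\mathrm{Tr}\big((a\nabla^2\ell)^2\big)+\Pi|\nabla\ell||\nabla^2\ell|+\Pi\varrho(1+G).$$

Since $\frac12(F+G)=-a:\nabla^2\ell-a_1\cdot\nabla\ell-a_0$, Young's inequality gives

$$\mathcal TF\le-\Pi^{-1}(F+G)^2+\Pi\varrho^2(1+G).$$

Take a cutoff $0\le\varphi\le1$ that equals $1$ on $\{s\ge1-H/2,\ |x|\le\varrho\}$ and vanishes if $s\le1-3H/4$ or $|x|\ge2\varrho$. We can arrange that $|\partial_s\varphi|+|\nabla^2\varphi|+|\nabla\varphi|^2/\varphi\le\Pi$. At a positive maximum of $\varphi F$ we have $\varphi\nabla F=-F\nabla\varphi$, and hence

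$$0\le\mathcal T(\varphi F)\le\varphi\,\mathcal TF+\Pi F\big(\varrho+\sqrt{\varphi G}\big).$$

At that point $Y=\varphi(F+G)$ satisfies $Y^2\le\Pi\varrho^2(1+Y)+\Pi Y^{3/2}$. Thus $\max\varphi F\le Y\le\Pi\varrho^2$. ∎

This estimate provides a slowly varying substitute for $p'_1$. Fix $\theta=N^{-k_0}$, with $k_0$ a sufficiently large absolute constant.

**Lemma A.3.** *There are $h_0\in[\Pi^{-1},\theta]$ and a smooth bounded $w>0$ such that*

$$w\le Cp'_s\ \text{ for }|s-1|\le h_0,\qquad p'_{1-3h_0}\le Ce^{2\theta|x|^2}w,\qquad|\nabla\log w|\le\Pi\langle x\rangle.$$

*Proof.* The density $p'$ solves the equation of Lemma A.2 with

$$a=\tfrac12\Sigma',\qquad a_1=\nabla\cdot\Sigma'-b',\qquad a_0=\tfrac12\nabla\cdot\nabla\cdot\Sigma'-\nabla\cdot b'.$$

We have no bound on $\nabla a_0$, so we first remove $a_0$. Choose $H=\Pi^{-1}\le\frac12$ with $|a_0|\le1/H$. Let $q$ be the bounded solution of the equation without $a_0$, with $q_{1-H}=p'_{1-H}$. By the Feynman–Kac formula, $e^{-2}\le p'/q\le e^2$ on $[1-H,1+H]$.

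Lemma A.2 gives $\partial_s\log q\ge\frac14|\nabla\log q|^2-\Pi\langle x\rangle^2$. Integrate along a space-time segment. For $1-H/2\le s<s'\le1+H$ we obtain

$$p'_s(x)\le e^4p'_{s'}(y)\exp\left(\frac{|x-y|^2}{s'-s}+\Pi(s'-s)(1+|x|^2+|y|^2)\right).$$

Choose $h_0=\theta/\Pi\le H/6$ so small that, for $h_0\le s'-s\le3h_0$, the exponent is at most

$$1+2|x-y|^2/h_0+\theta\min(|x|,|y|)^2.$$

Let $w_0=p'_{1-2h_0}*\mathcal N(0,h_0^2I)$ and $w=e^{-\theta|x|^2}w_0$. A standard Gaussian vector $\mathsf g$ satisfies $c\le\mathbb Ee^{\pm2h_0|\mathsf g|^2}\le C$. Averaging the preceding inequality over $x-y=h_0\mathsf g$ therefore proves the first two claims.

For the third, let $X\sim p'_{1-2h_0}$. Then $h_0^2|\nabla\log w_0(x)|$ is at most the average of $|X-x|$ under a weight that decreases in $|X-x|$. This average is at most $\mathbb E|X-x|\le CN+|x|$. (A similar bound appears in Polyanskiy & Wu, 2016.) ∎

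Now put

$$U=1+\theta|x|^2,\qquad V=U/h,\qquad h=N^{-k_1}\le h_0,\qquad\bar\gamma=\gamma+\beta\sqrt h.$$

For $\iota>0$, let $\omega$ denote either $w+\iota$ or $(w+\iota)U^{-2}$. Both weights satisfy $|\nabla\log\omega|\le\Pi\langle x\rangle$, uniformly in $h$ and $\iota$. Write

$$\mathcal L'=\mathcal L_\omega+B\cdot\nabla,\qquad\mathcal L_\omega v=\frac{\nabla\cdot(\omega\Sigma'\nabla v)}{2\omega},\qquad|B|\le\Pi\langle x\rangle.$$

Since $\sqrt V\ge\sqrt{\theta/h}\,\langle x\rangle$, a large absolute $k_1$ makes every quantity $\Pi\langle x\rangle$, here and in the next proof, at most $\sqrt V/10$. It also ensures $|\sigma'^T\nabla V|\le V^{3/2}/10$.

**Lemma A.4.** *Let $\gamma\le1$ and $\lambda\in\mathbb R$. Let $\|\mu\|_\omega$ and $\|F\|_\omega$ be finite. The following hold, with the equations understood in distributions.*

*(i) If $(i\lambda+V-\mathcal A')\mu=F$, then $|\lambda|\,\|\mu\|_\omega\le C\|F\|_\omega$.*

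*(ii) If $(i\lambda+V-\mathcal A')\mu=(\mathcal A-\mathcal A')F$, then $\|\mu\|_\omega\le C\bar\gamma\|F\|_\omega$.*

*Proof.* In this proof $\|\cdot\|$ is the norm of $L^2(\omega\,dx)$. Take a complex $v\in C_c^\infty$ and set $g=(i\lambda+V-\mathcal L')v$. The real part of $\int gV\bar v\,\omega$ gives

$$\|Vv\|^2+\tfrac12\|\sqrt V\sigma'^T\nabla v\|^2\le\|g\|\|Vv\|+\tfrac15\|Vv\|\|\sqrt V\sigma'^T\nabla v\|.$$

Both norms on the left are thus at most $C\|g\|$. Since $\mathcal L_\omega$ is symmetric,

$$\lambda^2\|v\|^2+\|\mathcal L_\omega v\|^2=\|g-Vv+B\cdot\nabla v\|^2\le C\|g\|^2.$$

Moreover $|\Sigma':\nabla^2v-2\mathcal L_\omega v|\le\Pi\langle x\rangle|\nabla v|$, so $\|\Sigma':\nabla^2v\|\le C\|g\|$.

Next we use the Miranda–Talenti identity, with subscripts on $v$ denoting derivatives:

$$|\Sigma':\nabla^2v|^2-|\sigma'^T\nabla^2v\,\sigma'|^2=\sum_{i,j,k,l}\Sigma'_{ij}\Sigma'_{kl}\left[\partial_j(v_i\bar v_{kl})-\partial_k(v_i\bar v_{jl})\right].$$

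Integrate against $\omega$. After integration by parts, the right side is at most $\int\Pi\langle x\rangle|\nabla v||\nabla^2v|\,\omega$ in absolute value. This is at most $\|\sqrt V\sigma'^T\nabla v\|\,\|\sigma'^T\nabla^2v\,\sigma'\|$, because $\Sigma'\succeq I$. Hence $\|\sigma'^T\nabla^2v\,\sigma'\|\le C\|g\|$.

Write $\sigma=\sigma'(I+E)$, where $|E|\le\gamma$. Then $\Sigma-\Sigma'=\sigma'(E+E^T+EE^T)\sigma'^T$. Also $|b-b'|\le\beta\sqrt h\sqrt V$. Altogether,

$$|\lambda|\|v\|\le C\|g\|,\qquad\|(\mathcal L-\mathcal L')v\|\le C\bar\gamma\|g\|.$$

Both claims follow by duality, provided such $g$ are dense in $L^2(\omega\,dx)$. Suppose that $\varphi\in L^2(\omega\,dx)$ satisfies $\int\varphi g\,\omega=0$ for all of them. By elliptic regularity $\varphi$ is smooth, so we may take $v=\chi^2\bar\varphi$ for a cutoff $\chi$. Taking real parts and using Young's inequality gives

$$\int\chi^2V|\varphi|^2\omega\le C\Lambda^2\int|\nabla\chi|^2|\varphi|^2\omega.$$

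Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ shows that $\varphi=0$. ∎

### A.2 Proof of Proposition 1

Put $J=|z|^2+\beta^2+\gamma^2\log N$.

**Case (a).** Take $\zeta\in C_c^\infty(1-h,1+h)$ with $|\zeta|+h|\dot\zeta|\le C$. Set $m_s=\zeta(s)p_s$ and $F=(V\zeta+\dot\zeta)p$. Let $Q_r$ be the semigroup of the reference killed at rate $V$, and define

$$m'_s=\int_0^\infty F_{s-r}Q_r\,dr,\qquad\nu=m-m'.$$

Then

$$(\partial_s+V-\mathcal A')m'=F,\qquad(\partial_s+V-\mathcal A')\nu=(\mathcal A-\mathcal A')m. \tag{7}$$

The forward Feynman–Kac formula shows that $Q_r$ preserves the Schwartz class. Since $1/\omega$ grows polynomially, all these functions have finite $\|\cdot\|_\omega$ norm, locally uniformly in time. Write $[\mu]^2=\int_{\mathbb R}\|\mu_s\|^2_{w+\iota}ds$.

*Step 1: we show that $[Um']\le C\sqrt h\,e^{CJ}$.*

Let $|s-1|\le h$ and $S=1-3h_0$. Take $f\ge0$ with $\int f^2w\le1$, and put $g=fe^{-\theta|x|^2}$. Lemma A.3 gives $\int g^2p'_S\le C$.

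Let $\xi^r$ start at $z$, follow $(b,\sigma)$ until time $s-r$, and follow the reference afterwards. Since $|F|\le CUp/h$ and $Q_r\le P'_r$,

$$\int fU|m'_s|\le\frac Ch\int_0^{2h}\mathbb E\left[g(\xi^r_s)\exp\Big(3\theta\sup_{[0,s]}|\xi^r|^2\Big)\right]dr.$$

By Grönwall's inequality, $\sup|\xi^r|\le C(N+\sup|\mathcal M|)$, where $\mathcal M$ is the martingale part of $\xi^r$. Each of its $d\le N$ coordinates has quadratic variation at most $N^2$. As $\theta\le cN^{-3}$, the exponential martingale inequality and Jensen's inequality give $\mathbb E\exp(9\theta\sup|\xi^r|^2)\le C$.

Apply Hölder's inequality with exponents $\frac32$ and $3$, and then Lemma A.1 to $g^{3/2}$. Taking the supremum over $f$ gives

$$\|Um'_s\|_w\le\frac Ch\int_0^{2h}e^{CJ_r}dr\le Ce^{CJ}.$$

For the last inequality we take $\gamma_0$ small and $k_0$ large, so that the power of $1/r$ in $e^{CJ_r}$ is at most $\frac12$. We also use $\log(1/h)=k_1\log N$ and $N^2h_0^2\log(1/h)\le C$.

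For $s\ge1+h$ we have $F_s=0$. With $\varphi=m'_s/\omega$ and $|B|\le\sqrt V/10$,

$$\frac d{ds}\|m'_s\|_\omega^2=\int\left(-|\sigma'^T\nabla\varphi|^2+2\varphi B\cdot\nabla\varphi-2V\varphi^2\right)\omega\le-\frac1h\|m'_s\|_\omega^2.$$

The choice $\omega=(w+\iota)U^{-2}$ completes the step.

*Step 2: we show that $\nu$ is small at time $1$.*

The coefficients in (7) do not depend on time, so we can take the Fourier transform in $s$. Lemma A.4 gives, for both weights,

$$\|\hat\nu(\lambda)\|_\omega\le C\bar\gamma\|\hat m(\lambda)\|_\omega,\qquad|\lambda|\,\|\hat m'(\lambda)\|_\omega\le C\|\hat F(\lambda)\|_\omega.$$

Take $\gamma_0$ small and $k_1$ large, so that $C\bar\gamma\le\frac12$. Then $\|\hat m\|_\omega\le2\|\hat m'\|_\omega$. Plancherel's theorem and Step 1 yield

$$[U\zeta p]\le C\sqrt h\,e^{CJ},\qquad[U\nu]\le C\bar\gamma\sqrt h\,e^{CJ},\qquad[\partial_s\nu]\le C\bar\gamma[F]. \tag{8}$$

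Now fix $\zeta$ equal to $1$ on $[1-\frac h2,1+\frac h2]$, nondecreasing before this interval, and with $h^2|\ddot\zeta|\le C$. The first bound in (8) then also holds with $h\dot\zeta$ in place of $\zeta$. Hence $[F]\le Ch^{-1/2}e^{CJ}$.

We combine (8) with $\|\nu_1\|^2_{w+\iota}\le2[\nu][\partial_s\nu]$ and the Cauchy–Schwarz inequality in time. Letting $\iota\downarrow0$ gives

$$\|\nu_1\|_w+\int_{1-h}^1\|V\nu_s\|_w\,ds\le C\bar\gamma e^{CJ}. \tag{9}$$

*Step 3: we compare $p_1$ with $p'_1$.*

By (7), $(\partial_s-\mathcal A')m'=\dot\zeta p+V\nu$. Also $p_1=\nu_1+m'_1$ and $\int_{1-h}^{1-h/2}\dot\zeta=1$. Duhamel's formula therefore gives

$$p_1-p'_1=\nu_1+\int_{1-h}^1(V\nu_s)P'_{1-s}\,ds+\int_{1-h}^{1-h/2}\dot\zeta(s)\left(p_sP'_{1-s}-p'_1\right)ds.$$

By Jensen's inequality and Lemma A.3,

$$\|\mu P'_{1-s}\|_{p'_1}\le\|\mu\|_{p'_s}\le C\|\mu\|_w\qquad(1-h\le s\le1).$$

So (9) controls the first two terms in the norm $\|\cdot\|_{p'_1}$.

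For the third term, use Lemma A.1 with both terminal times equal to $1$. By duality it bounds the $L^4(p'_1)$ norm of the density ratio, and hence

$$\chi^2(p_{1-r}P'_r\|p'_1)\le e^{CJ}-1\qquad(h/2\le r\le h).$$

Since $\bar\gamma^2\le CJ$, we conclude that $\chi^2(p_1\|p'_1)\le CJe^{CJ}$. Therefore $\log(1+\chi^2(p_1\|p'_1))\le CJ$.

**Case (b).** By case (a) we may assume $\gamma>\gamma_0$, so it suffices to prove the bound $C(J+1)$.

Lemma A.2 now applies directly to $p$, with $H=\frac12$. Integrating its conclusion against $p_s$ gives $\int|\nabla\log p_s|^2p_s\le\Pi$ for $s\in[\frac34,1]$. As in the derivation of (2), $p$ solves the Fokker–Planck equation with covariance $\Sigma'$ and drift $b'+\tilde\Phi$, where

$$\tilde\Phi=b-b'-\frac{\nabla\cdot((\Sigma-\Sigma')p)}{2p},\qquad\int|\tilde\Phi|^2p_s\le\Pi.$$

Let $r\le\frac14$ be the reciprocal of this last $\Pi$.

We use the superposition principle (Trevisan, 2016, Theorem 2.5). It states that a weakly continuous probability solution of a Fokker–Planck equation, whose coefficients are integrable against it in space and time, is the flow of marginals of a solution of the corresponding martingale problem. Take such a process on $[1-r,1]$ and glue it to $x$ on $[0,1-r]$. The result has law $p_1$ at time $1$, and $\Delta=0$ after time $1-r$. Lemma 2.1(ii) gives

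$$KL(p_1\|p'_1)\le C\left(\beta^2+1+|z|^2+\gamma^2\log(1/r)\right)\le C(J+1).\qquad∎$$

### A.3 Proof of Proposition 2

We perturb only the noise of the first coordinate, which we call $X$. The other coordinates serve as a clock.

- If $d\ge M$, take $b=b'=0$ and $\vartheta(x)=(d-1)^{-1}\sum_{i\ge2}x_i^2$.
- If $d<M$, take $b=b'=(0,M,0,\dots,0)$ and $\vartheta(x)=x_2/M$.

In both cases, for $s\le1$, the variable $\vartheta(x_s)$ has mean $s$ and variance at most $4/L$, where $L=\max(d,M)$.

Let $K_j=1000^j$, and let $m$ be the largest positive integer with $10^8K_m^4\le L$. If there is none, then $\log(dM)\le C$. In that case $\sigma=\mathrm{diag}(1+\gamma,1,\dots,1)$ suffices, because it gives $KL\ge\gamma^2/2$. Otherwise $m\ge c\log(dM)$, and Chebyshev's inequality gives

$$\mathbb P\left(|\vartheta(x_s)-s|>\frac1{200K_m^2}\right)\le\frac1{100}. \tag{10}$$

Choose smooth $\psi_j:\mathbb R\to[0,1]$ with disjoint compact supports, such that $\psi_j=1$ on $[K_j^{-2}/200,\,200K_j^{-2}]$. Define

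$$\varphi(x)=\sum_{j=1}^m\psi_j(1-\vartheta(x))\cos(K_jx_1),\qquad\sigma=\mathrm{diag}\left(\sqrt{1+\gamma\varphi},1,\dots,1\right).$$

Then $|\varphi|\le1$ and $|\sigma-I|\le\gamma$.

*Each frequency acquires a bias.* For any $K$, Itô's formula gives

$$\mathbb E\cos(KX_t)=e^{-K^2t/2}-\gamma\int_0^t\frac{K^2}2e^{-K^2(t-s)/2}\,\mathbb E[\varphi(x_s)\cos(KX_s)]\,ds. \tag{11}$$

In particular $\mathbb E\cos(2K_jX_s)\ge-\gamma$, so $\mathbb E\cos^2(K_jX_s)\ge\frac38$.

Now take $K=K_j$ and $t=1$. If $K_j^2(1-s)\in[\frac1{100},100]$, then $\varphi(x_s)=\cos(K_jX_s)$ outside the event in (10). For these $s$, the expectation under the integral in (11) is at least $\frac38-\frac2{100}>\frac13$. The exponential kernel gives them mass at least $0.99$, and gives the remaining times mass at most $0.01$. Therefore

$$\mathbb E\cos(K_jX_1)\le e^{-K_j^2/2}-\gamma/4\qquad(1\le j\le m).$$

*The biases add up.* For $0<\lambda\le1$ let $f(x)=-\lambda\sum_j\cos(K_jx_1)$, and put $A=\sum_je^{-K_j^2/2}\le1$. We have just shown that

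$$\int f\,p_1\ge\lambda m\gamma/4-\lambda A.$$

For $|y|\le1$, convexity gives $e^{-\lambda y}\le e^{\lambda^2/2}(1-y\tanh\lambda)$. So, with $\mathsf g$ a standard normal variable,

$$\int e^fp'_1\le e^{m\lambda^2/2}\,\mathbb E\prod_{j=1}^m\big(1-\tanh\lambda\,\cos(K_j\mathsf g)\big).$$

Expand the product. A product of these cosines with largest index $j$ is an average of cosines of frequency at least $K_j/2$. Its expectation is thus at most $e^{-K_j^2/8}$ in absolute value. Since $\sum_j2^je^{-K_j^2/8}\le1$, the expected product is at most $1-A\tanh\lambda+\lambda^2$.

By (3) and $\lambda-\tanh\lambda\le\lambda^2$,

$$KL(p_1\|p'_1)\ge m\left(\frac{\lambda\gamma}4-\frac{5\lambda^2}2\right).$$

The choice $\lambda=\gamma/20$ gives $KL(p_1\|p'_1)\ge m\gamma^2/160\ge c\gamma^2\log(dM)$. ∎

If $\sigma$ may depend on time, we can replace $\vartheta(x_s)$ by $s$. The same calculation then works in dimension one for every $m$. The relative entropy is thus unbounded at fixed $\gamma$, as stated in Section 4.
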